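# Exact Generalization Capacity of Pseudo-Inverse Networks in the Weak-Data Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Hopfield-like networks that store $K$ noisy examples, of quality $\rho$, for each of extensively many archetypes. The pseudo-inverse couplings use the population covariance of the examples, their empirical covariance, or any convex combination of the two. We work at zero temperature in the weak-data limit: first $N\to\infty$, then $K\to\infty$ at fixed signal strength $\mu^2\simeq K\rho^2$, then $\mu\to0$. We restrict to configurations that single out no example and no second archetype. For these, we prove that the ground-state energy at given alignment with a concept is that of a spherical spin glass with a quartic signal. This determines the critical load, defined as the spinodal of the limiting energy, without any replica ansatz. For the population rule the solution has full Replica Symmetry Breaking, and $\alpha_c\simeq\frac49\vartheta^2\cos^3\vartheta\,\mu^8$ with $\tan\vartheta=3\vartheta$. Below the critical load, the concept state is a fixed point of the binary network enclosed by an extensive energy barrier. In this limit the population rule has the smallest critical load of the family. That of the empirical rule is more than five times larger, and more than twice its own Replica Symmetric estimate.

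## I. Introduction

Attractor neural networks store memories as minima of an energy [2]. When the stored patterns are noisy copies of hidden archetypes, a further minimum may form that is closer to an archetype than to any of its copies. The network is then said to generalize. The basic quantitative question is how much load such a state tolerates.

Benedetti, Dotsenko, Fischetti, Marinari and Oshanin [1] proposed to replace the empirical covariance in the pseudo-inverse rule [3] by its expectation. They argue that the empirical rule overfits and that the population rule generalizes better. They also find that Replica Symmetry Breaking (RSB) affects generalizing states much more than ordinary memories: one step of RSB moves their Replica Symmetric (RS) critical loads by up to 30%. The true critical load is therefore left undetermined, and it is needed for both rules before they can be compared.

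In this paper we determine it rigorously at zero temperature, in the limit where each archetype has many examples that together carry little information about it. We treat the generalizing states that prefer no example. The crosstalk of the other examples then becomes a spherical spin glass, and the concept appears in it through a fourth cumulant. For the population rule, this problem has a continuous RSB solution that gives the critical load in closed form. The empirical rule cancels the largest component of the crosstalk and leaves the signal intact, so in this limit the ordering proposed in [1] is reversed.

The generalizing state lies far above the ground states of the network, so its stability needs a separate proof. We show that it is enclosed by an extensive barrier in every direction, including those that lead to the individual examples.

Section II discusses earlier work and Section III defines the model. Section IV gives the limiting energy, and Section V characterizes the generalizing state and its critical load. Section VI compares the learning rules and quantifies RSB. All proofs are in the Appendices.

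## II. Related Work

The critical load of the Hopfield model was computed in the RS approximation in [4] and with one and two RSB steps in [5]. Newman proved the existence of extensive barriers at sufficiently small load [6]. A Parisi formula for the equilibrium free energy was recently proved in [7]. The numerical solution of its formal zero-temperature limit puts the retrieval spinodal at $0.138198$, about $0.2\%$ above the RS value [8]. The formula of [7] concerns independent patterns and Hebbian couplings, and it does not by itself give barriers around metastable states.

Generalization with Hebbian couplings has been studied with replicas [9], and recently with random duality and dynamical mean-field theory [10]. Categorization by the empirical pseudo-inverse rule was studied in [11]. After whitening, our problem is close to independent component analysis and projection pursuit, for which there are statistical-physics predictions [12].

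We use the ground-state formula for spherical spin glasses of Chen and Sen [13], in the form given by Jagannath and Tobasco [14]. Obtaining a spin glass as the leading correction in a problem with many constraints per variable follows the idea of [15]. Separating finitely many large coordinates from many small ones is also the reduction used in [7]. The Lindeberg arguments follow [16], and the smoothing estimate of Lemma 4 follows [17]. Lemma 2, which controls the barrier toward individual examples, uses the partial resampling of disorder familiar from disorder chaos.

## III. Model Description

The data are those of [1]. There are $M$ archetypes $\eta^\gamma\in\{\pm1\}^N$ with independent uniform entries. Each has $K$ examples $\xi_i^{\gamma k}=\eta_i^\gamma\zeta_i^{\gamma k}$, where the $\zeta$'s are independent signs of mean $\rho>0$. The number of examples is $P=MK$, and $P/N\to\alpha$.

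Let $\xi_i\in\mathbb R^P$ collect the examples at site $i$. Put $\overline C=\mathbb E\,\xi_i\xi_i^{\mathsf T}$ and $\widehat C=N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}$. For $\tau\in[0,1]$ and $\sigma\in\{\pm1\}^N$, define
$$
J_{ij}=\frac1N\,\xi_i^{\mathsf T}\big[(1-\tau)\overline C+\tau\widehat C\big]^{-1}\xi_j,\qquad H(\sigma)=-\frac12\sum_{i,j}J_{ij}\sigma_i\sigma_j. \tag{1}
$$
The rule of [1] is $\tau=0$ and the empirical rule is $\tau=1$. The diagonal terms only add a constant to $H$. A *fixed point* is a configuration whose energy no single spin flip lowers.

The correlation between an archetype and the sum of its examples is
$$
\mu=\sqrt{\frac{K\rho^2}{1+(K-1)\rho^2}} .
$$
We use $(K,\mu)$ as parameters and scale the load as
$$
\alpha=\lambda\mu^8 ,\qquad \lambda>0\text{ fixed}. \tag{2}
$$
A statement holds *in the weak-data limit* if, for every sufficiently small $\mu$ and every $K\ge K_0(\mu)$, its probability tends to one as $N\to\infty$. An error is $o(\mu^n)$ if, for every fixed $\varepsilon>0$, it is at most $\varepsilon\mu^n$ in this sense.

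## IV. Exact Mean-Field Theory

Let $w_i=\overline C^{-1/2}\xi_i$, let $W$ be the matrix with rows $w_i$, and set
$$
A=(1-\tau)\mathbb 1+\tau\,W^{\mathsf T}W/N,\qquad x(\sigma)=A^{-1}W^{\mathsf T}\sigma/N .
$$
The local field is $\sum_jJ_{ij}\sigma_j=w_i\cdot x(\sigma)$. Let $e\in\mathbb R^P$ be the unit vector with equal positive entries on family $1$ and zeros elsewhere. We write $x_0=e\cdot x$ and call $a(x)=x_0/|x|$ the *alignment* with the first concept, with $a(0)=0$. Alignment one means that the field is proportional to the sum of the examples of that family.

### A. The generalizing sector

The examples are linear combinations of the orthonormal variables
$$
\omega^{\gamma0}=\eta^\gamma,\qquad \omega^{\gamma k}=\eta^\gamma\,\frac{\zeta^{\gamma k}-\rho}{\sqrt{1-\rho^2}}\quad(1\le k\le K).
$$
Hence $w\cdot x=\omega\cdot v$ with $v=Ux$, for a linear isometry $U$. Define
$$
\|x\|_*=\max_{(\gamma,k)\ne(1,0)}|v_{\gamma k}| .
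$$
This is the largest weight that the field gives to one example or to another archetype. For a small constant $s>0$ and an interval $I$, let
$$
\Sigma(I)=\{\sigma:\ a(x(\sigma))\in I,\ \ \|x(\sigma)\|_*\le s\mu^2\}.
$$
This sector is the finite-$N$ counterpart of the Fully Symmetric ansatz of [1]. It assumes nothing about replicas.

### B. The limiting energy

With $\nu=\tau(2-\tau)$, put
$$
f(q)=\sqrt{1-q^2}+q\arcsin q-1-\tfrac12\nu q^2 . \tag{3}
$$
For $0\le p<1$, call $\phi$ *admissible* if it is continuous, concave and nonincreasing on $[p,1]$, and positive on $[p,1)$. Define $\mathcal G(1)=0$ and
$$
\mathcal Q_p(\phi)=\frac12\Big[f'(p)\phi(p)+\int_p^1\Big(f''\phi+\frac1\phi\Big)dq\Big],\qquad \mathcal G(p)=\inf_{\phi\text{ admissible}}\mathcal Q_p(\phi). \tag{4}
$$
Constant $\phi$ corresponds to the RS ansatz, and piecewise linear $\phi$ to finitely many RSB steps. Finally, let
$$
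V(p)=\frac{p^2}{12}+\sqrt\lambda\,\mathcal G(p). \tag{5}
$$

**Theorem 1.** *Fix $\tau\in[0,1]$, $\lambda>0$ and $I=[a_1,a_2]$ with $0<a_1<a_2\le1$. For every sufficiently small fixed $s$, in the weak-data limit,*
$$
\min_{\sigma\in\Sigma(I)}\frac{H(\sigma)}N=-\frac1\pi-\frac2\pi\,\mu^4\max_{a\in I}V(a^2)+o(\mu^4).
$$

The first term of $V$ is the signal, and it favors alignment. The second is the energy gained by adapting to the crosstalk, which decreases with alignment.

## V. Analytical Characterization of the Generalizing State

As usual [4, 8], the critical load is the spinodal at which the constrained energy loses its local minimum at positive alignment. By Lemma 1, $\mathcal G$ is continuous and decreases at a rate bounded away from zero. The spinodal of (5) is therefore $\alpha_c=\lambda_c(\tau)\mu^8$, where
$$
\sqrt{\lambda_c(\tau)}=\sup_{0\le p<p'\le1}\ \frac{p'^2-p^2}{12\,[\mathcal G(p)-\mathcal G(p')]}\ \in(0,\infty). \tag{6}
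$$

**Theorem 2.** *Fix $\tau\in[0,1]$. In each case below, $s$ is fixed and sufficiently small, $c>0$ is independent of $\mu,K,N$, and the conclusion holds in the weak-data limit.*

*(i) Let $\lambda<\lambda_c(\tau)$. There is $a_1\in(0,1)$ with $V(a_1^2)<\max_{a\in[a_1,1]}V(a^2)$. For any such $a_1$, some minimizer $\sigma^*$ of $H$ on $\Sigma([a_1,1])$ has the following properties.*

- *It is a fixed point of the unconstrained network.*
- *Every path of single flips from $\sigma^*$ that leaves $\Sigma([a_1,1])$ reaches energy at least $H(\sigma^*)+c\mu^8N$.*
- *Its alignment $a^*$ is within $o(1)$ of a maximizer of $V(a^2)$ on $[a_1,1]$.*
- *Its overlap with the archetype is $N^{-1}\eta^1\cdot\sigma^*=\sqrt{2/\pi}\,a^*\mu+O(\mu^2)$. Its overlap with every example is $O(\mu^2)$.*

*(ii) Let $\lambda>\lambda_c(\tau)$. For any fixed $0<a_1<a_2<1$,*
$$
\min_{\Sigma([a_2,1])}H\ \ge\ \min_{\Sigma([a_1,a_2])}H+c\mu^4N .
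$$

The state in (i) generalizes in the sense of [1]. The Bayes-optimal estimate of the archetype is the majority of its examples, whose overlap is asymptotic to $\sqrt{2/\pi}\,\mu$. Thus $a^*$ is the fraction of the optimal overlap that the network achieves.

To evaluate (6), define for $0<\vartheta<\pi/2$
$$
p_\tau(\vartheta)=\frac{\sin\vartheta-\vartheta\cos\vartheta}{1-\nu\cos\vartheta},\qquad 
\Lambda_\tau(\vartheta)=\frac{\cos\vartheta\,(\sin\vartheta-\vartheta\cos\vartheta)^2}{9\,(1-\nu\cos\vartheta)^3}.
$$
The function $p_\tau$ increases from $0$ to $1$.

**Theorem 3.** *Suppose that $\tau\le0.45$ or $\cos\vartheta\le0.56$. At $p=p_\tau(\vartheta)$, the unique minimizer in (4) is*
$$
\phi(q)=f''\big(\max(q,\sin\vartheta)\big)^{-1/2}, \tag{7}
$$
*and $\lambda_c(\tau)\ge\Lambda_\tau(\vartheta)$. For $\tau\le0.45$ one has $\lambda_c(\tau)=\max_\vartheta\Lambda_\tau(\vartheta)$. In particular,*
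$$
\lambda_c(0)=\frac49\,\vartheta_*^2\cos^3\vartheta_*\approx0.01134,\qquad\text{where }\ \tan\vartheta_*=3\vartheta_*,\quad\vartheta_*\approx1.3242 . \tag{8}
$$
*For $\tau=0$ and $\lambda<\lambda_c(0)$, the only local maximum of $V$ in $(0,1]$ is at $p_0(\vartheta)$, where $\vartheta$ is the larger root of $\Lambda_0(\vartheta)=\lambda$.*

The function (7) is not piecewise linear, so the limiting problem has full RSB. For the population rule, the limiting alignment decreases from $1$ to $\sqrt{2\vartheta_*\cos\vartheta_*}\approx0.804$ as the load grows. The state then disappears discontinuously.

## VI. Comparison of Learning Rules and RSB Effects

Restricting (4) to constants replaces $\mathcal G(p)$ by $\sqrt{f'(1)(1-p)}$. Equation (6) then gives the RS estimate
$$
\lambda_{\rm RS}(\tau)=\max_p\frac{p^2(1-p)}{9f'(1)}=\frac{4}{243\,(\pi/2-\nu)} .
$$
Applying Theorem 3 at $\vartheta_*$, where $\cos\vartheta_*\approx0.244$, and at $\cos\vartheta=0.56$ gives the following.

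**Corollary.** *For every $\tau\in(0,1]$,*
$$
\lambda_c(\tau)\ge\frac{\lambda_c(0)}{(1-\nu\cos\vartheta_*)^3}>\lambda_c(0).
$$
*Moreover $\lambda_c(1)>0.0579$, which exceeds both $5\lambda_c(0)$ and $2\lambda_{\rm RS}(1)$.*

| Rule | $\lambda_{\rm RS}$ | $\lambda_c$ | $\lambda_c/\lambda_{\rm RS}$ |
|---|---|---|---|
| Population, $\tau=0$ | $0.01048$ | $0.01134$ | $1.082$ |
| Empirical, $\tau=1$ | $0.02884$ | $>0.0579$ | $>2$ |

The ordering can be read from the expansion $f(q)=\frac12(1-\tau)^2q^2+\frac1{24}q^4+\cdots$. The quadratic term comes from the sampling fluctuations of the covariance matrix. The population rule keeps them as crosstalk, while the empirical rule subtracts them. The signal $p^2/12$ is the same for all $\tau$. The empirical rule also needs neither the family labels nor the value of $\rho$, although it is not local.

## VII. Conclusions

In the weak-data limit, the zero-temperature critical load of the symmetric generalizing state is determined exactly for the whole family (1). The result supports the finding of [1] that RSB is unusually strong in generalizing states. It also shows that, in this limit, using the population covariance lowers the critical load by more than a factor of five.

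The limits are iterated, so the results do not cover the case $K=4$ simulated in [1], nor states that single out an example. Theorem 2(ii) concerns the constrained ground-state energy on the scale $\mu^4N$. It does not exclude shallower or higher-lying fixed points above $\alpha_c$. For $\tau>0.45$ we have the exact variational expression (6) and explicit lower bounds, but no closed form. Positive temperature and the comparison of the rules at fixed $\mu$ remain open.

## Appendix A: Hidden variables and notation

Fix $\tau$, $\lambda$ and $a_1>0$. Constants $c,C>0$ may depend on these, but not on $\mu,K,N$. We take $\mu$ small, so that $\rho\le\mu\le1/2$. "Whp" means with probability tending to one as $N\to\infty$. We set $m_0=\sqrt{2/\pi}$ and $\operatorname{sgn}0=1$.

Completing the square gives
$$
\mathcal E_\sigma(x):=\frac{\sigma\cdot Wx}N-\frac12x\cdot Ax=-\frac{H(\sigma)}N-\frac12\big(x-x(\sigma)\big)\cdot A\big(x-x(\sigma)\big). \tag{A1}
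$$
We study
$$
\mathcal E(x):=\max_\sigma\mathcal E_\sigma(x)=\frac1N\sum_ig(w_i\cdot x)-\frac{1-\tau}2|x|^2,\qquad g(h)=|h|-\frac\tau2h^2 ,
$$
on the bands $B(I)=\{x:\frac12\le|x|\le\frac32,\ a(x)\in I\}$. Here $I\subset[a_1,1]$ is a fixed closed interval, possibly a point.

The vector $Ue$ has entry $\mu$ at $(1,0)$, entries $\sqrt{(1-\mu^2)/K}$ at $(1,k)$ for $k\ge1$, and zeros elsewhere. Also $\mathbb E[\eta^1w]=\mu e$. Hence $v=Ux$ satisfies
$$
v_{10}=\mu x_0,\qquad\sum_{k\ge1}v_{1k}=\sqrt{K(1-\mu^2)}\;x_0 . \tag{A2}
$$

Call a set $L$ of indices $j=(\gamma,k)$ *closed* if it contains $(1,0)$ and contains $(\gamma,0)$ whenever it contains some $(\gamma,k)$. List $L$ before its complement, with the archetypes first within each. In this order the $\omega^j$ are martingale differences bounded by $2$. Their conditional variances equal $1$, and their conditional third moments are at most $3\rho$ in absolute value.

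Let $\mathcal E^L$ be $\mathcal E$ with all $\omega_i^j$, $j\notin L$, replaced by independent standard Gaussians. The *Gaussian model* $\mathcal E^G$ is the case $L=\{(1,0)\}$. Writing $x=x_0e+y$ with $y\perp e$, its fields are
$$
h_i=x_0X_i+(Gy)_i,\qquad X_i=\mu\eta_i^1+\sqrt{1-\mu^2}\,Z_i .
$$
The $Z_i$ and the entries of the $N\times(P-1)$ matrix $G$ are independent standard Gaussians. This model does not involve $K$. Put
$$
\Phi_N(I)=\mathbb E\max_{B(I)}\mathcal E^G .
$$

In all these models the rows $w_i$ are independent, isotropic and, by Azuma's inequality, uniformly sub-Gaussian. By [18, Theorem 4.6.1],
$$
\|W^{\mathsf T}W/N-\mathbb 1\|\le C\mu^4 \tag{A3}
$$
outside an event of probability $2e^{-P}$, and the same bound holds in every fixed moment. The supremum of $|\mathcal E|$ over $|x|\le3/2$ is thus uniformly integrable. Events of vanishing probability therefore contribute $o_N(1)$ to the expectations below.

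## Appendix B: Ground-state energy of the Gaussian model

The power series of $f$ has nonnegative coefficients, with $f(0)=f'(0)=0$, $f(1)>0$ and $f'(1)<\infty$. Let $\Gamma$ be the centered Gaussian field on the unit sphere of $\mathbb R^P$ with covariance $f(u\cdot u')$.

**Lemma 1.** *For $a\in[0,1]$, $P^{-1/2}\,\mathbb E\max_{u\cdot e=a}\Gamma(u)\to\mathcal G(a^2)$. The function $\mathcal G$ is continuous, and $\mathcal G(p)-\mathcal G(p')\ge c(p'-p)$ for $p<p'$.*

*Proof.* An admissible $\phi$ satisfies $\phi(q)\ge(1-q)\phi(p)$, so
$$
\mathcal Q_p(\phi)\ge\tfrac12\phi(p)\int_0^1(1-q)f''(q)\,dq=\tfrac12f(1)\phi(p). \tag{B1}
$$
Since $\mathcal G\le\sqrt{f'(1)}$, near-minimizers have $\phi(p)\le C$. Monotonicity of $\phi$ gives $\mathcal Q_p(\phi)\ge\mathcal G(p')+(p'-p)/(2\phi(p))$, which proves the last claim.

Theorem 1 of [13] implies the following. Let $\tilde\Gamma$ be a centered Gaussian field on the unit sphere of $\mathbb R^n$ with covariance $\tilde f(u\cdot u')$, where $\tilde f$ is a polynomial with nonnegative coefficients and $\tilde f(0)=\tilde f'(0)=0$. Then
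$$
\lim_n\mathbb E\max_u\big(n^{-1/2}\tilde\Gamma(u)+hu_1\big)=\inf_{\tilde\phi}\frac12\Big[h^2\tilde\phi(0)+\int_0^1\Big(\tilde f''\tilde\phi+\frac1{\tilde\phi}\Big)dt\Big].
$$
The infimum is over positive, continuous, concave, nonincreasing $\tilde\phi$. Allowing $\tilde\phi(1)=0$ does not change it, as one sees by adding a small constant.

On $\{u\cdot e=a\}$, with $p=a^2<1$, the covariance of $\Gamma$ is $f(p+(1-p)t)$, where $t$ is the overlap of the transverse directions. The constant term does not affect the expected maximum. By rotation invariance, the linear term acts as a field with $h^2=(1-p)f'(p)$. The substitutions $q=p+(1-p)t$ and $\phi=(1-p)\tilde\phi$ give (4) for every polynomial truncation of $f$.

Let $r$ be the discarded tail of $f$. By the Sudakov–Fernique inequality, it changes the normalized expected maximum by at most $\sqrt{r'(1)}$. By (B1) for the truncation, it changes (4) by at most $Cr'(1)$. Since $r'(1)\to0$, the first claim follows. The case $a=1$ is trivial.

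Finally, $\mathbb E(\Gamma(u)-\Gamma(u'))^2\le f'(1)|u-u'|^2$, so Dudley's entropy bound gives
$$
\mathbb E\sup_{|u-u'|\le\delta}P^{-1/2}|\Gamma(u)-\Gamma(u')|\le C\sqrt\delta . \tag{B2}
$$
This implies that $\mathcal G$ is continuous. ∎

**Proposition 1.** *As $\mu\to0$,*
$$
\limsup_N\Big|\Phi_N(I)-\frac1\pi-\frac2\pi\mu^4\max_{a\in I}V(a^2)\Big|=o(\mu^4).
$$
*Whp, every maximizer of $\mathcal E^G$ on $B(I)$ has norm in $[0.7,0.9]$.*

*Proof.* For a unit vector $u$ of alignment $a$, let $h_i=w_i\cdot u$ and $\ell_n=N^{-1}\sum_i|h_i|^n$. Each $h_i$ has the law of $a\mu\eta+\sqrt{1-a^2\mu^2}\,Z$. A Taylor expansion gives
$$
\mathbb E\ell_1=m_0\big(1+a^4\mu^4/12+O(\mu^6)\big).
$$
The increments of $\ell_1-\mathbb E\ell_1$ are sub-Gaussian with scale $C|u-u'|/\sqrt N$. By Dudley's bound and (A3), whp $\ell_1=m_0+O(\mu^4)$ and $\ell_2=1+O(\mu^4)$ uniformly in $u$.

The optimal radius along $u$ is $\ell_1/(1-\tau+\tau\ell_2)=m_0+O(\mu^4)$, which proves the second claim. The optimal value is
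$$
\frac{\ell_1^2}{2(1-\tau+\tau\ell_2)}=\frac1\pi+\frac2\pi\Big[\frac{a^4\mu^4}{12}+\sqrt{\frac PN}\,D(u)\Big]+O(\mu^6), \tag{B3}
$$
where
$$
D(u)=\frac1{\sqrt{NP}}\sum_iY_i(u),\qquad Y_i=\psi(h_i)-\mathbb E\psi(h_i),\qquad\psi(h)=\frac{|h|}{m_0}-\frac\tau2h^2 .
$$
The same two estimates show that $D$ obeys the modulus bound (B2) in place of $P^{-1/2}\Gamma$.

For standard Gaussians $Z,Z'$ with correlation $q$,
$$
\mathbb E|Z||Z'|=m_0^2\big(\sqrt{1-q^2}+q\arcsin q\big),\quad \operatorname{Cov}(|Z|,Z'^2)=m_0q^2,\quad \operatorname{Cov}(Z^2,Z'^2)=2q^2 .
$$
Replacing $X_i$ by $Z_i$ changes $\psi(h_i)$ by $O(\mu)$ in $L^2$. Hence $\mathbb E\,Y_i(u)Y_i(u')=f(u\cdot u')+O(\mu)$ uniformly.

We now compare $D$ with $P^{-1/2}\Gamma$. Take a $\delta$-net of the unit vectors with alignment in $I$. Replace the maximum of $a^4/(12\sqrt\lambda)+D$ by
$$
\frac1{RP}\log\sum_{u\in\rm net}\exp\Big(RP\Big[\frac{a^4}{12\sqrt\lambda}+D(u)\Big]\Big).
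$$
The expected error is at most $C\sqrt\delta+R^{-1}\log(C/\delta)$, and the same holds for $P^{-1/2}\Gamma$.

Replace the $Y_i$ one at a time by independent copies of $\Gamma$. With $\beta=R\sqrt{P/N}$, row $i$ enters the logarithm through $\log\langle e^{\beta Y_i}\rangle$, where $\langle\cdot\rangle$ is a probability measure on the net that depends only on the other rows. Taylor's formula gives
$$
\log\langle e^{\beta Y}\rangle=\beta\langle Y\rangle+\tfrac12\beta^2\big(\langle Y^2\rangle-\langle Y\rangle^2\big)+O\big(\beta^3\langle|Y|^3e^{\beta|Y|}\rangle\langle e^{\beta|Y|}\rangle\big).
$$
Both fields are centered and uniformly sub-exponential. For small $\beta$, each replacement therefore changes the expectation by $O(\beta^2\mu+\beta^3)$. After summing over rows and dividing by $RP$, the total change is $O(R\mu+R^2\mu^4)$.

Let $\mu\to0$, then $R\to\infty$, then $\delta\to0$. This shows that $D$ may be replaced by $P^{-1/2}\Gamma$ in the expected maximum of (B3), at a cost $o(\mu^4)$. By (B2) it suffices to consider finitely many values of $a$. Gaussian concentration and Lemma 1 then finish the proof. ∎

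## Appendix C: The cost of pinning a direction

The barrier toward a single example is sought on the scale $\mu^8$, far below the precision of Proposition 1. We obtain it from a comparison that has no error term in $\mu$.

**Lemma 2.** *There is $c_0>0$ such that, for small $\mu$, every unit vector $n\perp e$ and every $0<d\le3/2$,*
$$
\mathbb E\sup\{\mathcal E^G(x):x\in B(I),\ n\cdot x\ge d\}\le\Phi_N(I)-c_0\mu^4d^2+o_N(1),
$$
*uniformly in $n$ and $d$.*

*Proof.* We first find a direction in field space along which $\mathcal E^G(x)$ increases for all $x$ in the band. Put $b_i=3Z_i-Z_i^3$. We claim that whp
$$
\frac1N\sum_ib_i(\operatorname{sgn}h_i-\tau h_i)\ge\frac{a_1^3}4\qquad\text{for all }x\in B(I). \tag{C1}
$$
Since $\mathbb E\,b_iX_i=0$ and $b$ is independent of $G$, we have $|W^{\mathsf T}b|/N\to\sqrt{6\alpha}$ in probability. The term containing $\tau$ is therefore $O(\mu^4)$ uniformly in $x$.

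For the other term, let $\chi(h)=\max(-1,\min(1,h/\kappa))$. Then
$$
b_i\operatorname{sgn}h_i\ge b_i\chi(h_i)-|b_i|\big(1-|\chi(h_i)|\big).
$$
At $\mu=0$ the left side has mean $m_0a^3$, because $-b_i$ is the third Hermite polynomial of $Z_i$. The fields have uniformly bounded densities. For a small fixed $\kappa$ and small $\mu$, the right side thus has mean at least $a_1^3/2$ on $B(I)$.

The right side is $2|b_i|/\kappa$-Lipschitz in $h_i$. By symmetrization and the contraction inequality, the largest deviation of its empirical mean has expectation $O(\sqrt{P/N})$. It is also bounded in absolute value by $|b_i|$, so by the Efron–Stein inequality this deviation has variance $O(1/N)$. This proves (C1).

By rotation invariance we may take $n=z/|z|$, with $z$ an independent standard Gaussian vector in $e^\perp$. Let $\hat b=b/|b|$ and $\theta=d/3$, and define
$$
G'=G+\hat b\,\Delta^{\mathsf T},\qquad\Delta=\theta z-\big(1-\sqrt{1-\theta^2}\big)G^{\mathsf T}\hat b .
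$$
This replaces $G^{\mathsf T}\hat b$ by $\sqrt{1-\theta^2}\,G^{\mathsf T}\hat b+\theta z$ and changes nothing else. Given $(\eta^1,Z)$, the matrices $G'$ and $G$ thus have the same law.

Whp both $|z|$ and $|G^{\mathsf T}\hat b|$ lie between $0.9\sqrt{\alpha N}$ and $1.1\sqrt{\alpha N}$. For every $x\in B(I)$ with $n\cdot x\ge d$, the number $t=\Delta\cdot y/\sqrt N$ then satisfies
$$
\sqrt\alpha\,d^2/9\le t\le2\sqrt\alpha .
$$
Passing from $G$ to $G'$ adds $t\sqrt N\,\hat b$ to the fields. Use $g(h+k)\ge g(h)+k(\operatorname{sgn}h-\tau h)-k^2/2$, together with (C1) and $|b|^2/N\to6$. The value of $\mathcal E^G(x)$ increases by at least $ct-t^2/2\ge c_0\mu^4d^2$. The expected maximum over $B(I)$ is still $\Phi_N(I)$, which proves the lemma. ∎

## Appendix D: Averaging over the binary disorder

**Lemma 3.** *Let $S$ be a nonempty deterministic subset of $\{|x|\le3/2\}$, and let $\delta>0$.*

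*(i) For every $r$, $\ \mathbb P(|\sup_S\mathcal E-\mathbb E\sup_S\mathcal E|>\delta)=O(N^{-r})$, uniformly in $S$.*

*(ii) There is $\epsilon\in(0,\delta]$, independent of $S,K,N$, with the following property. If $L$ is closed and $|(Ux)_j|\le\epsilon$ for all $x\in S$ and $j\notin L$, then $|\mathbb E\sup_S\mathcal E-\mathbb E\sup_S\mathcal E^L|\le\delta$.*

*Proof.* Both functions are $C(1+\|W\|^2/N)$-Lipschitz on the ball. Replace $S$ by a $\delta'$-net contained in it, and replace the supremum by
$$
F=\frac1{\beta N}\log\sum_{x\in\rm net}e^{\beta N\mathcal E(x)} .
$$
The error is at most $C\delta'+\beta^{-1}\log(C/\delta')$, in expectation and on the event (A3). Fix $\delta'$ and $\beta$ so that this is below $\delta/4$.

For each $i$, write $F=F^{(i)}+(\beta N)^{-1}\log T_i$ with $T_i=\langle e^{\beta g(w_i\cdot x)}\rangle$, where $F^{(i)}$ and the measure $\langle\cdot\rangle$ do not depend on row $i$. We have $\beta\langle g(w_i\cdot x)\rangle\le\log T_i\le T_i$. By sub-Gaussianity, all moments of $T_i$ and $\log T_i$ are bounded, uniformly in the measure. The martingale differences of $F$ along the rows are thus $O(1/N)$ in every moment. Burkholder's inequality gives (i).

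For (ii), replace the rows one at a time. It suffices to show that each replacement changes $\mathbb E\log T_i$ by an amount that vanishes with $\epsilon$, uniformly in the measure.

By the moment bounds, we can replace $\log$ by a bounded Lipschitz truncation with arbitrarily small error. We can then replace $T_i$ by $n^{-1}\sum_{l\le n}e^{\beta g(w_i\cdot x^l)}$, where the $x^l$ are independent samples from $\langle\cdot\rangle$, with error $O(n^{-1/2})$. What remains is a fixed bounded continuous function of $n$ projections with bounded second moments. We may approximate it by a smooth function of compact support.

Now replace the $\omega^j$, $j\notin L$, by Gaussians from last to first. The first two conditional moments agree, so Taylor's formula bounds the total error by a constant times $\sum_l\sum_{j\notin L}|(Ux^l)_j|^3\le3n\epsilon$. ∎

**Lemma 4.** *Let $L$ be closed and $L'=L\setminus\{(1,0)\}$. Let $Z$ be an independent standard Gaussian, $\kappa\in[a_1/4,3/2]$ and $|u_j|\le\kappa/2$. Conditionally on $\eta^1$, the quadratic Wasserstein distance $\mathcal W_2$ between $\kappa Z+\sum_{j\in L'}u_j\omega^j$ and $\mathcal N(0,\kappa^2+|u|^2)$ is at most $C\sum_j(\rho|u_j|^3+u_j^4)$.*

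*Proof.* Consider first one variable $\omega$, with the bounds and moments listed in Appendix A, and let $|r|\le1/2$. By Mehler's formula, the $\chi^2$-divergence of $\sqrt{1-r^2}\,Z+r\omega$ from the standard Gaussian is
$$
\sum_{n\ge3}\frac{r^{2n}\,(\mathbb E\,\mathrm{He}_n(\omega))^2}{n!}\le C(\rho^2r^6+r^8).
$$
Here we used Cramér's bound $\mathrm{He}_n(t)^2\le2\,n!\,e^{t^2/2}$. Relative to the standard Gaussian, Talagrand's inequality [19] gives $\mathcal W_2^2\le2\,\mathrm{KL}\le2\chi^2$. Taking $r=u/\sqrt{\kappa^2+u^2}$ and rescaling proves the lemma for one variable.

In general, replace the variables from last to first, conditionally on the earlier ones. Adding the same independent variable to two laws does not increase $\mathcal W_2$. The triangle inequality then gives the stated sum. ∎

**Proposition 2.** *There are $s_0,c_1>0$ such that the following holds whp, for small $\mu$, every $\delta>0$ and $K\ge K_0(\mu,\delta)$.*

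*(a) Every $x\in B(I)$ with $\|x\|_*\le s_0\mu^2$ satisfies*
$$
\mathcal E(x)\le\Phi_N(I)-c_1\mu^4\|x\|_*^2+\delta .
$$

*(b) Some $x\in B(I)$ with $\|x\|_*\le\delta$ and $|x|\in[0.7,0.9]$ satisfies $\mathcal E(x)\ge\Phi_N(I)-\delta$.*

*Proof.* It suffices to take $\delta\le1$ and obtain errors $C\delta$. Let $\epsilon$ be given by Lemma 3.

(a) Given $x$, let $v=Ux$, and let $L$ be the smallest closed set containing every $j$ with $|v_j|>\epsilon$. Then $|L|\le1+5/\epsilon^2$. Let $\iota$ be the unit vector with equal positive entries on the indices $(1,k)\notin L$ and zeros elsewhere. By (A2), for large $K$,
$$
\iota\cdot v\ge x_0\sqrt{1-\mu^2}-\tfrac32\sqrt{|L|/K}\ge a_1/4 .
$$

Partition the vectors $x$ under consideration into cells. Within a cell $S$, the set $L$ is fixed and $(\iota\cdot v,(v_j)_{j\in L'})$ ranges over a set of diameter at most $\delta$. Let $(\kappa,u)$ be its value at one point of $S$. The number of cells is polynomial in $N$.

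Lemma 3(ii) replaces $\mathcal E$ by $\mathcal E^L$ on $S$. In $\mathcal E^L$ the field at each site is
$$
(\iota\cdot v)\,Z+\sum_{j\in L'}v_j\omega^j+\text{remainder},
$$
where $Z$ is the Gaussian coordinate along $\iota$. Given $\eta^1$, the remainder is independent of $Z$ and of $(\omega^j)_{j\in L'}$. The same decomposition holds for $\mathcal E^G$.

Changing the field vector by at most $t\sqrt N$ in norm changes the energy function by at most $Ct(1+t+\|W\|/\sqrt N)$. We may therefore freeze the coefficients at $(\kappa,u)$ in both models, at expected cost $C\delta$. The frozen terms no longer depend on $x$, and we couple them site by site using Lemma 4. Since $|u_j|\le s_0\mu^2$,
$$
\mathbb E\sup_S\mathcal E\le\mathbb E\sup_S\mathcal E^G+C(\rho+s_0^2\mu^4)|u|^2+C\delta . \tag{D1}
$$
The constant $C$ does not depend on $|L|$ or on $s_0\le1$.

Suppose $|u|>2\delta$, and view $\hat u=u/|u|$ as a vector supported on $L'$. On $S$ we have $\hat u\cdot Ux\ge|u|-\delta$, while $|\hat u\cdot Ue|\le\sqrt{|L|/K}$. Let $n$ be the normalized projection of $U^{\mathsf T}\hat u$ onto $e^\perp$. For large $K$ it follows that $n\cdot x\ge|u|-2\delta$ on $S$. Lemma 2 then gives
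$$
\mathbb E\sup_S\mathcal E^G\le\Phi_N(I)-c_0\mu^4|u|^2+C\delta+o_N(1). \tag{D2}
$$
This inequality is trivial when $|u|\le2\delta$.

Choose $s_0$ with $Cs_0^2\le c_0/4$. Since $\rho\to0$ as $K\to\infty$, we may also assume $C\rho\le c_0\mu^4/4$. The non-Gaussian gain in (D1) is then at most half the loss in (D2). On $S$ we have $\|x\|_*\le|u|+\delta$. Lemma 3(i) and a union bound over the cells give (a) with $c_1=c_0/2$.

(b) Let $S=\{x\in B(I):\|x\|_*\le\epsilon,\ |x|\in[0.7,0.9]\}$. Composing $\mathcal E^G$ with an independent uniform rotation of $e^\perp$ preserves its law, and makes the transverse direction of a maximizer uniform. That maximizer has
$$
\|x\|_*\le\tfrac32K^{-1/2}+O\big(\sqrt{\log P/P}\big)\quad\text{whp}.
$$
With Proposition 1, this gives $\mathbb E\sup_S\mathcal E^G=\Phi_N(I)-o_N(1)$ for large $K$. Lemma 3 with $L=\{(1,0)\}$ now gives (b). ∎

## Appendix E: Proofs of Theorems 1 and 2

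Take $s\le s_0$ and work on the event (A3), with its right side at most $1/10$. Then $|x(\sigma)|\le1.2$ for all $\sigma$, and a single flip moves $x(\sigma)$ by at most $3/\sqrt N$. By (A1),
$$
-H(\sigma)/N=\tfrac12\,x(\sigma)\cdot Ax(\sigma)\le\mathcal E(x(\sigma)). \tag{E1}
$$
In particular $|x(\sigma)|\le0.6$ implies $-H(\sigma)/N<0.2$, which is well below $1/\pi$.

*Proof of Theorem 1.* The lower bound on $H$ follows from (E1) and Propositions 1 and 2(a).

For the upper bound, let $V^*=\max_{a\in I}V(a^2)$ and fix $0<\varepsilon<s^2/20$. Choose $a'$ in the interior of $I$ with $V(a'^2)>V^*-\varepsilon$. Propositions 1 and 2(b), applied to $\{a'\}$, give a point $x$ with alignment $a'$, with $\|x\|_*\le s\mu^2/2$ and $|x|\in[0.7,0.9]$, such that
$$
\mathcal E(x)\ge\tfrac1\pi+\tfrac2\pi\mu^4(V^*-2\varepsilon).
$$
For small $\mu$, the ball of radius $r=s\mu^2/2$ about $x$ lies in $B(I)\cap\{\|\cdot\|_*\le s\mu^2\}$. By Propositions 1 and 2(a), on this ball $\mathcal E\le\mathcal E(x)+\frac6\pi\varepsilon\mu^4$.

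Let $\sigma=\operatorname{sgn}(Wx)$, so that $\mathcal E_\sigma(x)=\mathcal E(x)$. Suppose $x(\sigma)$ lay outside the ball. By (A1), moving a distance $r$ toward it would increase $\mathcal E_\sigma$ by at least $0.45r^2>\frac6\pi\varepsilon\mu^4$. This contradicts $\mathcal E_\sigma\le\mathcal E$. Hence $\sigma\in\Sigma(I)$, and $-H(\sigma)/N\ge\mathcal E(x)$. ∎

*Proof of Theorem 2.* If $\lambda>\lambda_c$, then $V$ is strictly decreasing by (6), and (ii) follows from Theorem 1.

If $\lambda<\lambda_c$, the existence of $a_1$ follows from (6) and continuity. Choose $a_2>a_1$ such that the maximum of $V(a^2)$ on $[a_1,a_2]$ is smaller than its maximum on $[a_1,1]$. Let $x^*$ maximize $\mathcal E$ on
$$
\mathcal U=B([a_1,1])\cap\{\|x\|_*\le s\mu^2\}.
$$
Call the part of $\mathcal U$ where $a(x)\le a_2$ or $\|x\|_*\ge s\mu^2/2$ the *collar*.

Apply Proposition 2 with $\delta=c_1s^2\mu^8/16$. Part (b) gives $\mathcal E(x^*)\ge\Phi_N([a_1,1])-\delta$. Part (a) bounds $\mathcal E$ where $\|x\|_*\ge s\mu^2/2$. Where $a(x)\le a_2$, part (a) and Proposition 1 give a deficit of order $\mu^4$. Together,
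$$
\mathcal E\le\mathcal E(x^*)-c_1s^2\mu^8/8\qquad\text{on the collar}. \tag{E2}
$$
So $x^*$ is not in the collar.

Along the ray through $x^*$, $\mathcal E$ is a concave quadratic. Its optimal radius is at most $1.2$, and it exceeds $0.6$ because $\mathcal E(x^*)>0.2$. Thus $x^*$ is an interior point of $\mathcal U$.

Let $\sigma^*=\operatorname{sgn}(Wx^*)$. Since $\mathcal E_{\sigma^*}\le\mathcal E$ with equality at $x^*$, the point $x^*$ is a local maximum of $\mathcal E_{\sigma^*}$. By (A1), $x(\sigma^*)=x^*$ and $-H(\sigma^*)/N=\mathcal E(x^*)$. By (E1), $\sigma^*$ minimizes $H$ on $\Sigma([a_1,1])$. All its neighbors lie in this set, so it is a fixed point.

Along a path leaving $\Sigma([a_1,1])$, the point $x(\sigma)$ must enter the collar or reach norm at most $0.6$. In both cases (E1) and (E2) give the barrier. The location of $a^*$ follows from Theorem 1, applied to finitely many intervals covering the complement of a neighborhood of the maximizers.

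For the example overlaps, $N^{-1}\sum_i\xi_i\sigma_i^*=\overline C^{1/2}Ax^*$. Since $\|\overline C\|\le2$, this vector is within $O(\mu^4)$ of $\overline C^{1/2}x^*$. With $v=Ux^*$, the latter has entries $\rho v_{\gamma0}+\sqrt{1-\rho^2}\,v_{\gamma k}=O(\mu^2)$.

For the archetype overlap, half-spaces in $\mathbb R^P$ have VC dimension at most $P+1$. Hence whp, uniformly in $x$,
$$
\frac1N\sum_i\eta_i^1\operatorname{sgn}(w_i\cdot x)=\mathbb E\big[\eta^1\operatorname{sgn}(\mu x_0\eta^1+Y)\big]+O(\mu^4),\qquad Y=\sum_{j\ne(1,0)}v_j\omega^j .
$$
Let $x\in\mathcal U$ and condition on all archetypes. The terms of $Y$ with $k\ge1$ are then independent, and by (A2) their total variance is at least $x_0^2(1-\mu^2)\ge c$. The Berry–Esseen theorem replaces their sum by a Gaussian, with error $C\sum_{j\ne(1,0)}|v_j|^3=O(\mu^2)$.

The resulting expectation is a smooth function of the remaining terms. Lindeberg's method replaces the $\eta^\gamma$, $\gamma\ne1$, by Gaussians with an error of the same order. Thus $Y$ may be taken to be an independent $\mathcal N(0,|x|^2-\mu^2x_0^2)$ variable, and the expectation equals $m_0\,a(x)\,\mu+O(\mu^2)$. ∎

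## Appendix F: Full RSB solution and proof of Theorem 3

The solution has the form found in [13, Proposition 2]. We give a direct argument, because we need concavity only on part of the interval.

Write $F=f''=(1-q^2)^{-1/2}-\nu$, which is positive and increasing on $(0,1)$. Put $q_0=\sin\vartheta$ and $F_0=F(q_0)$. Then
$$
p=p_\tau(\vartheta)=q_0-\frac{f'(q_0)}{F_0},\qquad\frac{dp}{dq_0}=(q_0-p)\frac{F'(q_0)}{F_0}>0 .
$$

Let $\phi$ be admissible. On $[q_0,1]$ use $F\phi+1/\phi\ge2\sqrt F$. On $[p,q_0]$ use
$$
F\phi+\frac1\phi\ge2\sqrt{F_0}+(F-F_0)\phi\ge2\sqrt{F_0}+(F-F_0)\phi(p).
$$
After integration, the coefficient of $\phi(p)$ is $f'(q_0)-(q_0-p)F_0=0$. Therefore
$$
\mathcal Q_p(\phi)\ge(q_0-p)\sqrt{F_0}+\int_{q_0}^1\sqrt F\,dq , \tag{F1}
$$
with equality exactly for the function (7).

That function is admissible if $F^{-1/2}$ is concave on $[q_0,1)$, that is, if $2FF''\ge3F'^2$ there. With $t=\sqrt{1-q^2}$ the condition reads
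$$
3-t^2-2\nu\,t(3-2t^2)\ge0 . \tag{F2}
$$
Since $t(3-2t^2)\le\sqrt2$, it holds on all of $[0,1]$ when $\nu\le1/\sqrt2$, and hence when $\tau\le0.45$. For any $\nu\le1$, the left side is at least $(1-t)(3-3t-4t^2)$, which is positive for $t\le0.56$.

Under either hypothesis of Theorem 3, the right side of (F1) therefore equals $\mathcal G(p)$. Differentiating gives
$$
\mathcal G'(p)=-\tfrac12\sqrt{F_0},\qquad\Big(\frac{p}{6\,\mathcal G'(p)}\Big)^2=\frac{p^2}{9F_0}=\Lambda_\tau(\vartheta).
$$
Letting $p'\downarrow p$ in (6) gives $\lambda_c\ge\Lambda_\tau(\vartheta)$. When $\tau\le0.45$, the formula holds for every $p\in(0,1)$, and Cauchy's mean value theorem gives $\lambda_c=\max\Lambda_\tau$.

Finally, take $\tau=0$. The function $\Lambda_0$ vanishes at both endpoints, and its derivative has the sign of $3\vartheta-\tan\vartheta$. It thus has a single maximum, at $\vartheta_*$. There $\sin\vartheta_*-\vartheta_*\cos\vartheta_*=2\vartheta_*\cos\vartheta_*$, which gives (8). Since $V'(p)$ has the sign of $\Lambda_0(\vartheta)-\lambda$, the last assertion follows. ∎
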